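# The Worst-Case Price of Removing Communication from Strong Structural Resilient Co-Design of Bidirectional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much communication can be removed from resilient actuation-sensing-communication co-design with dedicated actuators and sensors. The goal is to avoid fixed modes for every realization of a zero/nonzero/arbitrary pattern, after any $k$ failures. Popli et al. achieve this with $(k+1)p$ actuators, sensors and links, where $p$ is the number of rows without a pivot. All of their links may run between different nodes. We consider bidirectional networks, whose pattern is symmetric although the weights need not be. For odd $k$, the same numbers of components suffice with no communication between nodes. For even $k$, they suffice with $p$ links between nodes. If $k$ is even and fewer than $p$ such links are allowed, the worst-case requirement is exactly $(k+2)p-1$. The same lower bound holds on connected graphs of maximum degree five when any number of links of a prescribed bounded length is allowed. Without bidirectionality, links of bounded length can force the number of sensors to grow linearly with the dimension, even for strongly connected plants with $p=1$.

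## I. Introduction

The actuators and sensors of a geographically distributed plant are often far apart, and the channels between them can be the most expensive part of its control system. It is therefore natural to ask whether each actuator can rely only on a measurement taken at its own location. The obstruction is a *fixed mode*, that is, a mode that no feedback with the given information pattern can move [2], [3]. When the plant parameters are uncertain and components may fail, fixed modes must be excluded for all parameter values and all admissible failures.

Popli, Pequito, Kar, Aguiar and Ilić [1] formulated this co-design problem for regular descriptor systems whose entries are zero, nonzero or arbitrary. Their solution starts from a triangular submatrix of the pattern. It places actuators on the $p$ remaining rows and sensors on the $p$ remaining columns, and joins them in prescribed pairs called *index-mates*. Taking $k+1$ such designs gives resilience to $k$ failures. A sensor and its index-mate may lie at opposite ends of the network, so the solution may use $(k+1)p$ long channels. We ask how far this number can be reduced, and at what cost in devices.

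Fixed modes for generic parameters, and the associated design problems, are treated in [5], [6]. Those results allow exceptional realizations, which must be covered here. Controllability for all nonzero parameters was introduced in [7], related to zero forcing in [8], [9], and characterized for zero/nonzero/arbitrary patterns in [10]. Recent work on fault-tolerant placement [11], [12] concerns the choice of actuators and does not address feedback links. The result closest to our question is due to Yang, Wang and Soh [13]: the decentralized fixed modes of a symmetric system are just its uncontrollable and unobservable modes. It requires numerical symmetry, and its conclusion fails when only the pattern is symmetric (see Section IV). We use two ideas from zero forcing, namely the reversal of a forcing set [14] and the construction of null vectors from forts [8], [15].

We make three contributions, all for dedicated devices. (*i*) We show that index-mates are unnecessary: the pooled actuators and sensors of the $k+1$ designs can be paired arbitrarily. (*ii*) For bidirectional networks, we determine the exact worst-case number of components for every $p\ge1$, every $k$ and every budget of links between nodes. (*iii*) We show that links of bounded length do not improve on the worst case without communication, and that bidirectionality cannot be replaced by strong connectivity.

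Section II states the problems and Section III presents the results. Section IV gives a six-state example, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

Consider the descriptor system with output feedback
$$E\dot x=Ax+Bu,\qquad y=Cx,\qquad u=Ky,$$
where $x\in\mathbb R^n$. A *plant* is a pair of patterns $\bar E,\bar A\in\{0,\times,\otimes\}^{n\times n}$. The three symbols denote a zero, a nonzero and an arbitrary real entry, respectively. A *realization* is a pair $(E,A)$ that obeys these patterns and satisfies $\det(A-\lambda E)\not\equiv0$. *Node* $v$ consists of the $v$-th equation and the $v$-th state variable.

Following [1], let $\bar A^\lambda$ be the pattern with entry $0$ where $\bar A$ and $\bar E$ are both $0$, entry $\times$ where $\bar A$ is $\times$ and $\bar E$ is $0$, and entry $\otimes$ elsewhere. For every realization and every $\lambda\in\mathbb C$, the complex matrix $A-\lambda E$ obeys $\bar A^\lambda$. We write $M(R\,|\,S)$ for the matrix obtained from $M$ by deleting the rows in $R$ and the columns in $S$.

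**Definition 1 (Ramp pair).** Two node sets $R,S$ of equal size form a *ramp pair* if row and column permutations make $\bar A^\lambda(R\,|\,S)$ triangular with $\times$ throughout its diagonal. The *ramp number* $p$ of the plant is the least value of $|R|$ over all ramp pairs. ⋄

These diagonal entries play the role of the pivots in [1]. Suppose that $\bar A^\lambda$ has $\otimes$ on its diagonal, $\times$ on the edges of an undirected graph and $0$ elsewhere. Then $p$ is the zero forcing number of that graph, and a zero forcing set and its reversal form a ramp pair.

**Definition 2 (Bidirectional plant).** A plant is *bidirectional* if $\bar A^\lambda$ is symmetric. Its realizations need not be symmetric. ⋄

A *design* consists of actuators, sensors and links. As in the solutions of [1], all devices are *dedicated*: an actuator enters one equation and a sensor measures one state, each with a nonzero gain. A node may hold several devices. A link connects one sensor to one actuator and frees the corresponding entry of $K$. Thus $\Delta=BKC$ ranges over all real matrices supported on the positions $(u,v)$ such that some link runs from a sensor at $v$ to an actuator at $u$. We call these matrices *admissible*.

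**Definition 3 (Fixed modes and resilience).** A design has a *selective strong structural fixed mode* (SSSFM) if there are a realization and a number $\lambda\in\mathbb C$ such that $A-\lambda E+\Delta$ is singular for every admissible $\Delta$. The design is *$k$-resilient* if it has no SSSFM after the failure of any set of at most $k$ actuators, sensors and links. A failed device disables all its links. ⋄

The quantifier on the gain is the standard one of [2], [3]. It is the one characterized in [1, Proposition 1], although [1, Definition 5] is worded with an existential quantifier on $K$.

The *length* of a link is the distance between its two nodes in the undirected graph of the entries of $\bar A^\lambda$ other than $0$. A link of length zero is *local*, and any other link is *remote*. A *local loop* is a sensor and an actuator at one node, together with a link between them.

▷ **Co-Design with Few Remote Links**

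$\mathcal P_1$: Given $p\ge1$ and $k,r\ge0$, determine the least number $N=\Phi(p,k,r)$ with the following property. Every bidirectional plant with ramp number $p$ has a $k$-resilient design with at most $N$ actuators, $N$ sensors and $N$ links, of which at most $r$ are remote. ⋄

▷ **Co-Design with Short Links**

$\mathcal P_2$: Given $\rho\ge0$, determine the corresponding worst-case number when remote links are unrestricted in number but must have length at most $\rho$. ⋄

## III. Resilient Co-Design under Communication Constraints

We first show that the pairing of sensors with actuators is free (Theorem 1). We then solve $\mathcal P_1$ (Theorem 2) and $\mathcal P_2$ (Theorem 3). Lastly, we examine plants with one-way couplings (Proposition 1).

The only external result needed is the Anderson–Clements criterion [3], specialized to dedicated scalar channels. See [4] for a proof by matroid intersection that is carried out over $\mathbb C$.

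**Lemma 1 ([3], [4]).** Let $M\in\mathbb C^{n\times n}$ and let $\mathcal L$ be a set of positions. The matrix $M+\Delta$ is singular for all real $\Delta$ supported on $\mathcal L$ if and only if there are node sets $\mathcal I,\mathcal J$ such that every $(u,v)\in\mathcal L$ has $u\in\mathcal I$ or $v\in\mathcal J$, and
$$\operatorname{rank}M(\mathcal I\,|\,\mathcal J)+|\mathcal I|+|\mathcal J|<n. \tag{1}$$
⋄

**Theorem 1 (Free pairing).** Let $(R_0,S_0),\dots,(R_k,S_k)$ be ramp pairs of an arbitrary plant, with repetitions allowed. For each $t$, place one actuator at every node of $R_t$ and one sensor at every node of $S_t$. Link the sensors to the actuators by any bijection. The resulting design is $k$-resilient. ⋄

The bijection may mix devices from different ramp pairs. Consequently, once the ramp pairs are chosen, finding the cheapest one-to-one wiring is an ordinary assignment problem.

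For a bidirectional plant, $(S,R)$ is a ramp pair whenever $(R,S)$ is. If the two are used equally often, every node receives as many actuators as sensors, and all links can be local. An equal split of $k+1$ pairs requires $k$ to be odd. The next theorem shows that no other design method avoids this dependence on parity.

**Theorem 2 (Solution to $\mathcal P_1$).** For all $p\ge1$ and $k,r\ge0$,
$$\Phi(p,k,r)=\begin{cases}(k+1)p, & \text{if $k$ is odd or $r\ge p$},\\ (k+2)p-1, & \text{if $k$ is even and $r<p$}.\end{cases}$$
For each $p$ and $k$, a single plant attains the lower bound for all $r$. On that plant, the bound holds separately for actuators, sensors and links. ⋄

**Remark 1.** For odd $k$, every bidirectional plant can dispense with remote links while using no more components than the design of [1]. For even $k$, the $(k+1)p$ possibly remote links of that design can be reduced to $p$. In the worst case this threshold is abrupt: $p-1$ remote links save nothing compared with none. Individual plants may admit smaller designs. ⋄

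The extremal plant in Theorem 2 has $\otimes$ couplings and depends on $k$. In addition, $\mathcal P_1$ counts even a link between adjacent nodes as remote. The next result removes these three features.

**Theorem 3 (Solution to $\mathcal P_2$).** For all $p\ge2$ and $\rho\ge0$, there is a connected graph $G$ of maximum degree five with the following property. Let $\bar E$ have $\times$ on its diagonal, let $\bar A$ have $\times$ on its diagonal and on both directions of each edge of $G$, and let all other entries be $0$. This plant has ramp number $p$. For every $k$, a $k$-resilient design with $r$ links of length greater than $\rho$ has

1. at least $(k+1)p$ sensors; and
2. at least $(k+2)p-1-2r$ sensors, if $k$ is even.

The same bounds hold for actuators and for links. ⋄

Taking $r=0$ shows that the answer to $\mathcal P_2$ is $\Phi(p,k,0)$ for every $\rho$. (For $p=1$, this already follows from Theorem 2.) The case $k=0$ can be stated purely in terms of graphs.

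**Corollary 1.** Every graph with zero forcing number $Z$ has a set $X$ of at most $2Z-1$ vertices with the following property. Let $A$ be any real matrix, not necessarily symmetric, whose nonzero off-diagonal entries are exactly those on both directions of the edges. Then no eigenvalue of $A$ persists under all changes of the diagonal entries indexed by $X$. For every $Z\ge1$, the bound is attained by a connected graph of maximum degree at most five. ⋄

Finally, no bound in terms of $p$, $k$ and $\rho$ survives the addition of one-way couplings.

**Proposition 1.** Let $\bar E$ be diagonal with entries $\times$. Let $\bar A$ have $\times$ at the positions $(u,v)$ with $|u-v|\le1$ and at the positions $(u,u+2)$ with $u$ odd, and $0$ elsewhere. This plant is strongly connected and has ramp number $1$. Every $k$-resilient design whose links have length at most $\rho$ has at least
$$(k+1)\left\lfloor\frac{n-1}{2\rho+4}\right\rfloor$$
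sensors. ⋄

## IV. Illustrative Example

Consider the $2\times3$ grid with nodes $1,2,3$ in its upper row and $4,5,6$ in its lower row. Let $\bar E$ be diagonal with entries $\times$, and let $\bar A$ have $\times$ on the edges and $\otimes$ on the diagonal. The sets $R=\{1,4\}$ and $S=\{3,6\}$ form a ramp pair, and $p=2$.

Every realization is controllable and observable from nodes $1$ and $4$. For $E=I$ and symmetric $A$, local loops at these two nodes therefore leave no fixed mode [13]. Now take $E=I$ and
$$A=\begin{bmatrix}0&1&0&1&0&0\\1&0&-2&0&1&0\\0&1&0&0&0&-1\\1&0&0&0&-1&0\\0&1&0&1&0&-1\\0&0&-1&0&1&0\end{bmatrix}.$$
For all local gains $\delta_1$ and $\delta_4$, the closed-loop matrix annihilates $(1,-\delta_1,1,0,1,-\delta_1)^\top$. Hence $0$ is a fixed mode.

For $k=1$, the construction of [1] applied to $(R,S)$ uses four actuators, four sensors and four remote links. By Theorem 1, one local loop at each of the four corners is also $1$-resilient. In particular, any three of these loops exclude every SSSFM.

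## V. Conclusions and Further Research

For bidirectional plants with dedicated devices, we determined the worst-case price of removing communication from strong structural resilient co-design. It is zero for an odd number of failures and $p-1$ additional loops for an even number. Neither a budget of fewer than $p$ remote links nor an unlimited number of links of bounded length lowers this price.

Two questions remain. We do not know whether the coefficient of $r$ in Theorem 3 can be reduced. It would also be useful to compare the best local design with the best unrestricted design for each individual plant as $k$ grows.

## Appendix

In the lower bounds, we first discard all devices without links. There are then at least as many links as sensors. If $\bar E$ and $\bar A$ are symmetric, exchanging actuators with sensors and reversing all links preserves resilience, by transposition. It also preserves link lengths. Hence it suffices to count sensors in Theorems 2 and 3. After failures have been specified, "admissible" refers to the surviving links.

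**Proof of Theorem 1:** The design has $\sum_t|R_t|$ links, and each failure disables at most one of them. Fix at most $k$ failures, a realization and $\lambda\in\mathbb C$, and put $M=A-\lambda E$.

Suppose that every surviving link has its actuator in $\mathcal I$ or its sensor in $\mathcal J$. Distinct links use distinct devices, so
$$\sum_{t=0}^k\big(|\mathcal I\cap R_t|+|\mathcal J\cap S_t|-|R_t|\big)\ge-k.$$
The sum has $k+1$ integer terms, so the term for some $t$ is nonnegative. The matrix $M(R_t\,|\,S_t)$ is nonsingular, and deleting one row or column lowers rank by at most one. Therefore
$$\operatorname{rank}M(\mathcal I\,|\,\mathcal J)\ge n-|R_t|-|\mathcal I\setminus R_t|-|\mathcal J\setminus S_t|\ge n-|\mathcal I|-|\mathcal J|.$$
Thus (1) never holds, and Lemma 1 excludes an SSSFM. ∎

**Proof of Theorem 2:**

*Upper bounds.* Let $(R,S)$ be a ramp pair of size $p$. By symmetry, $(S,R)$ is also a ramp pair.

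- If $k$ is odd, apply Theorem 1 to $(k+1)/2$ copies of each pair, and link the devices within each node. This gives $(k+1)p$ local loops.
- If $k$ is even and $r\ge p$, take $k/2$ copies of each pair and link them locally. Add one more copy of $(R,S)$, which needs at most $p$ remote links, and apply Theorem 1.
- If $k$ is even and $r<p$, take the $(k+1)$-resilient design with $(k+2)p$ local loops and delete one loop. The deletion has the effect of one link failure, so the remaining design is $k$-resilient.

*The extremal plant.* Put $m=3(k+2)p+2$. The nodes are $(i,t)$ with $1\le i\le p$ and $1\le t\le m$, and the nodes with a common $t$ form *layer* $t$. Let $\bar E$ be diagonal with entries $\times$. Let $\bar A$ have $\times$ in both directions between $(i,t)$ and $(i,t+1)$, $\otimes$ at all positions within a layer, and $0$ elsewhere.

The plant is bidirectional, and its first and last layers form a ramp pair. The lower bound $(k+1)p$ proved below, together with Theorem 1, shows that its ramp number is exactly $p$.

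Consider a $k$-resilient design with $N$ sensors. We may assume $N<(k+2)p$. Layers $2,\dots,m-1$ split into $(k+2)p$ consecutive triples, so some triple $g+1,g+2,g+3$ holds no sensor. Call $\{(i,t):t\le g\}$ the *left arm* $i$, and $\{(j,t):t\ge g+4\}$ the *right arm* $j$. Let $\mu_L$ and $\mu_R$ be the least numbers of sensors on a left arm and on a right arm, respectively.

Write $x_t\in\mathbb R^p$ for the part of a vector $x$ in layer $t$, with $x_0=x_{m+1}=0$. We use $\lambda=0$, $E=I$ and realizations of the form
$$(Ax)_t=x_{t-1}+D_tx_t+x_{t+1}.$$
Outside the triple, set $D_t=d_tI$, where $d_1=d_m=-1$ and $d_t=-2$ otherwise. The three matrices $D_{g+1},D_{g+2},D_{g+3}$ remain free.

*The bound $(k+1)p$.* Given $i$ and $j$, put $x_t=e_i$ for $t\le g+1$ and $x_t=e_j$ for $t\ge g+2$. Every $x_t$ is nonzero, so the free matrices can be chosen to give $Ax=0$. If all sensors on left arm $i$ and right arm $j$ fail, then $\Delta x=0$ for every admissible $\Delta$, and $0$ is a fixed mode. Hence $\mu_L+\mu_R\ge k+1$, and $N\ge(k+1)p$.

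*The bound $(k+2)p-1$.* Let $k$ be even, let the design have fewer than $p$ remote links, and suppose that $N\le(k+2)p-2$. Then $p\ge2$ and $\mu_L+\mu_R=k+1$. After reflecting the layers if necessary, $\mu_R\le k/2$.

At most $p-2$ arms exceed the minimum on their side. Hence two distinct right arms $j$ and $l$ hold exactly $\mu_R$ sensors each. Let these sensors fail; there are at most $k$ of them. Since there are fewer than $p$ remote links, some left arm $i$ has only local links leaving its sensors.

Choose $i'\ne i$. For $(\xi,\eta)\in\mathbb R^2$, put
$$x_g=\xi e_i,\quad x_{g+1}=\eta e_i,\quad x_{g+2}=-\xi e_i+\eta e_{i'},\quad x_t=\xi e_j+\eta e_l\ \ (g+3\le t\le m). \tag{2}$$
Taking $D_{g+1}e_i=-e_{i'}$ gives $(Ax)_{g+1}=0$. Both $x_{g+2}$ and $x_{g+3}$ are injective linear functions of $(\xi,\eta)$. We can therefore fix $D_{g+2}$ and $D_{g+3}$ so that $(Ax)_{g+2}=(Ax)_{g+3}=0$ for all $(\xi,\eta)$. We also have $(Ax)_t=0$ for $t\ge g+4$. The realization is now fixed.

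Let $\Delta$ be admissible. Its columns vanish on the triple and on right arms $j$ and $l$. Its columns on left arm $i$ contain only diagonal entries $\delta_1,\dots,\delta_g$. Define
$$\theta_0=0,\qquad\theta_1=1,\qquad\theta_{t+1}=-\theta_{t-1}-(d_t+\delta_t)\theta_t\quad(1\le t\le g).$$
Put $x_t=\theta_te_i$ for $t\le g+1$, and extend $x$ by (2) with $(\xi,\eta)=(\theta_g,\theta_{g+1})$. Then $x\ne0$ and $(A+\Delta)x=0$. So $0$ is a fixed mode, a contradiction. ∎

**Proof of Theorem 3:**

*The graph.* Put $q=\binom p2$ and $L=2\rho+8$. Take disjoint paths $\Pi_1,\dots,\Pi_p$, where $\Pi_i$ has nodes $(i,t)$ at *positions* $t=0,\dots,(q+1)L$. Assign the values $h=L,2L,\dots,qL$ bijectively to the pairs $i<j$.

For each pair and each $t\in\{h,h+2\}$, add *cross edges* from $(j,t)$ to $(i,t-1)$, $(i,t)$ and $(i,t+1)$. Call $w=(j,t)$ a *hub* and $c(w)=(i,t)$ its *center*. The six cross edges of a pair form its *junction*. The resulting graph $G$ is connected and has maximum degree five.

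The *zone* of a junction consists of the nodes of $\Pi_i\cup\Pi_j$ with positions in $[h-1-\rho,\,h+3+\rho]$. The position intervals of different zones are separated by at least three positions, and they avoid the ends of the paths. Every edge changes the position by at most one, which gives the following fact.

(★) Every node within distance $\rho$ of a node of $\Pi_i\cup\Pi_j$ with position in $[h-1,h+3]$ lies in the zone of that junction.

Order the nodes by position. Within a position, put the hub first if there is one, and order the other nodes by path index. If $u^+$ is the successor of $u$ on its path, then $u$ and all its other neighbors precede $u^+$. The entries $(u,u^+)$ thus form the diagonal of a triangular submatrix. So the last nodes and the first nodes of the paths form a ramp pair of size $p$. Assertion 1 and Theorem 1 will show that no smaller pair exists.

Say that a real matrix $M$ *fits* $G$ if its nonzero off-diagonal entries are exactly those on both directions of the edges. For large $\lambda$, the pair $E=I$, $A=M+\lambda I$ is then a realization with $A-\lambda E=M$. To exhibit an SSSFM, it therefore suffices to find $M$ fitting $G$ such that $M+\Delta$ is singular for all admissible $\Delta$.

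Fix a $k$-resilient design with $N$ sensors, of which $N_j$ lie on $\Pi_j$. Call a link *long* if its length exceeds $\rho$, and *short* otherwise.

*Step 1: each zone with a sensor costs an extra sensor.* Call a junction *sensed* if its zone holds a sensor. In each such zone, mark one node that holds a sensor, choosing a center if possible. Let $m_j$ be the number of marked nodes on $\Pi_j$. We claim that
$$N_j\ge k+1+m_j. \tag{3}$$

Let $U$ consist of the marked nodes on $\Pi_j$ and the hubs on $\Pi_j$ whose centers hold a sensor. When a center holds a sensor, the mark of its zone is not on the path of the hubs. Hence $U$ consists of pairwise nonadjacent interior nodes of $\Pi_j$. Put
$$F=(\Pi_j\setminus U)\cup\{c(w): w\text{ is a hub in }\Pi_j\setminus U\}.$$
A node outside $F$ with a neighbor in $F$ is of one of three kinds:

- It belongs to $U$. Then both its path neighbors are in $F$.
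- It is a hub whose center lies on $\Pi_j$. Then at least two of its three neighbors on $\Pi_j$ are in $F$.
- It is a path neighbor of $c(w)$ for a hub $w\in F$. Then it is adjacent to both $w$ and $c(w)$.

Thus no node outside $F$ has exactly one neighbor in $F$; that is, $F$ is a fort. Some $M$ fitting $G$ annihilates the indicator vector of $F$. To construct it, choose the entries on the neighbors in $F$ to sum to zero in each row outside $F$, and adjust the diagonal entry in each row in $F$.

Failure of all sensors in $F$ therefore creates an SSSFM, so $F$ holds at least $k+1$ sensors. By construction it holds at most $N_j-m_j$. This proves (3) and assertion 1.

*Step 2: two paths with no extra sensors.* From now on, let $k$ be even, and suppose for a contradiction that $N+2r\le(k+2)p-2$. Call a junction *occupied* if it is sensed or if its zone holds the actuator of a long link.

Form a multigraph $H$ whose vertices are the $p$ paths. Each occupied junction gives an edge between its two paths. Each long link gives an edge, possibly a loop, between the paths containing its ends. For a component $Q$ of $H$, let $e_Q$ be its number of edges, let $r_Q$ be its number of long links, and put $s_Q=\sum_{j\in Q}(N_j-k-1)$.

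By (3), $Q$ has at most $s_Q$ sensed junctions. It has at most $r_Q$ other occupied junctions. Hence
$$|Q|-1\le e_Q\le s_Q+2r_Q,\qquad\text{while}\qquad\sum_Q\big(s_Q+2r_Q-|Q|\big)\le-2.$$
At least two components therefore satisfy $s_Q+2r_Q=|Q|-1$. Each of them is a tree. Since $s_Q<|Q|$, each also contains a path with exactly $k+1$ sensors. Choose such paths $\Pi_\alpha$ and $\Pi_\beta$ in two different tree components.

The junction of $\Pi_\alpha$ and $\Pi_\beta$ is unoccupied. Let $h$ be its assigned value, and call the six nodes of these two paths at positions $h,h+1,h+2$ the *core*. The core holds no sensor and no actuator of a long link. By (★), it holds no actuator of a short link either.

Deleting the core splits $\Pi_\alpha$ and $\Pi_\beta$ into four *arms*. Call these arms and the other $p-2$ paths *pieces*. Each end of an edge of $H$ lies in a definite piece, so $H$ induces a multigraph on the pieces. The node sets of its components will be called *regions*. Splitting a vertex of a tree into two separates the two new vertices, so the four arms lie in four different regions. Moreover:

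(★★) Both ends of every link lie in one region. If a center holds a device, its hub lies in the same region as the center.

For long links and their devices, this follows from the definition of $H$. For a short link, take a shortest path between its ends. If that path uses no cross edge, center or core node, it stays within one piece. Otherwise, (★) puts both ends in the zone of one junction. That junction is sensed, so its entire zone lies in one region. This proves (★★).

*Step 3: a change of coordinates.* Let $M_0$ be any real matrix with

- nonzero entries on both directions of each path edge;
- a nonzero diagonal entry at each center, and arbitrary diagonal entries elsewhere;
- arbitrary entries at $(w,c(w))$ and $(c(w),w)$ for each hub $w$;
- zeros at all other positions.

Put $\Gamma=\sum_we_{c(w)}e_w^\top$, where the sum is over all hubs, and put $T=I+\tau\Gamma$. No node is both a hub and a center, so $\Gamma^2=0$ and $T^{-1}=I-\tau\Gamma$. Consider
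$$M=T^\top M_0T=M_0+\tau(M_0\Gamma+\Gamma^\top M_0)+\tau^2\Gamma^\top M_0\Gamma.$$
The last term is diagonal, because distinct centers are nonadjacent. Off the diagonal, $M_0\Gamma+\Gamma^\top M_0$ is nonzero exactly on both directions of the cross edges. So $M$ fits $G$ for a sufficiently large $\tau$.

We have $M+\Delta=T^\top(M_0+\Delta')T$, where
$$\Delta'=\sum_{u,v}\Delta_{uv}f_uf_v^\top,\qquad f_u=\begin{cases}e_u-\tau e_w,&\text{if }u=c(w),\\ e_u,&\text{if $u$ is not a center.}\end{cases}$$
By (★★), $\Delta'$ is block diagonal with respect to the regions, and its rows and columns on the core vanish. It remains to choose $M_0$ and at most $k$ failures so that $M_0+\Delta'$ is always singular.

*Step 4: the fixed mode.* Each of $\Pi_\alpha$ and $\Pi_\beta$ holds $k+1$ sensors, and $k$ is even. Hence each has an arm with at most $k/2$ sensors. Let all sensors on these two arms fail, and call the two arms *blind*.

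Label the nodes of $\Pi_\alpha$ by $a_t$ and those of $\Pi_\beta$ by $b_t$, consecutively and in the same direction, with the core at $t=0,1,2$. Choose the direction so that the blind arm of $\Pi_\beta$ is $\{b_t:t\ge3\}$. Each of $\{a_0,b_0\}$ and $\{a_2,b_2\}$ consists of a hub and its center.

Let $z$ be the vector equal to $0$ at the hubs outside the core and to $1$ at all other nodes. The rows of $M_0$ outside the core are supported on their own paths and are defined as follows.

- At a hub, put $1$ and $-1$ on its two path neighbors and $0$ on the diagonal.
- At any other node, put $1$ on each path neighbor. On the diagonal, put minus the sum of $z$ over those neighbors. At a center, this diagonal entry is $-2$.

All these rows annihilate $z$. Writing node names for the corresponding coordinates, define the six core rows by the following linear forms:

| Row | Linear form | Row | Linear form |
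|---|---|---|---|
| $a_0$ | $a_{-1}-2a_0+a_1$ | $b_0$ | $b_{-1}+b_0+b_1-a_0$ |
| $a_1$ | $a_0-a_1-a_2$ | $b_1$ | $b_0-b_1+b_2$ |
| $a_2$ | $a_1+2a_2-a_3-b_2$ | $b_2$ | $b_1-2b_2+b_3$ |

This $M_0$ meets the requirements of Step 3. For all $\xi$ and $\eta$, the six forms vanish at
$$(a_{-1},\dots,a_3)=(\eta+\xi,\ \eta,\ \eta-\xi,\ \xi,\ \xi),\qquad(b_{-1},\dots,b_3)=(0,0,\eta,\eta,\eta). \tag{4}$$

Let $z'$ equal $z$ on one blind arm and $0$ elsewhere. Then $z'$ vanishes at every hub and at every node $v$ with a surviving sensor. So $f_v^\top z'=0$ for all such $v$, and $\Delta'z'=0$. Now fix an admissible $\Delta$ and distinguish two cases.

*Case 1: the blind arm of $\Pi_\alpha$ is $\{a_t:t\le-1\}$.* Let $x$ equal $z$ on both blind arms. On the core, define $x$ by (4) with $\xi=0$ and $\eta=1$, and put $x=0$ elsewhere. Then $x$ satisfies all of (4), and $M_0x=\Delta'x=0$ with $x\ne0$.

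*Case 2: the blind arm of $\Pi_\alpha$ is $\{a_t:t\ge3\}$.* Let $W$ be the region containing $a_{-1}$. The $|W|$ rows of $M_0+\Delta'$ indexed by $W$ involve only the $|W|+1$ coordinates in $W\cup\{a_0\}$. They therefore annihilate a nonzero vector $x$ on these coordinates.

Put $\eta=x(a_0)$ and $\xi=x(a_{-1})-\eta$. Extend $x$ by (4) on the core, by $\xi z$ on the blind arm of $\Pi_\alpha$, by $\eta z$ on the blind arm of $\Pi_\beta$, and by zero elsewhere. This is consistent because $W$ contains none of the other three arms.

The rows in $W$ vanish by the choice of $x$. The vector $\Delta'x$ is supported in $W$, so outside $W$ we need only check $M_0x$. The core rows vanish by (4). On the support of each remaining row, $x$ is a multiple of $z$, so these rows vanish too. Hence $(M_0+\Delta')x=0$.

In both cases $M+\Delta$ is singular, and $M$ does not depend on $\Delta$. This contradicts $k$-resilience and proves assertion 2. ∎

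**Proof of Corollary 1:** Apply Theorem 2 with $k=r=0$ to the plant in which $\bar E$ is diagonal with entries $\times$, and $\bar A$ has $\times$ on the edges and $\otimes$ on the diagonal. Take $X$ to be the set of nodes with a local link. For $Z\ge2$, sharpness follows from Theorem 3 with $k=r=\rho=0$. For $Z=1$, take a path and note that $X$ cannot be empty. ∎

**Proof of Proposition 1:** The tridiagonal entries make the plant strongly connected. Deleting row $1$ and column $n$ leaves a triangular pattern with $\times$ on its diagonal. The ramp number is not $0$, since $A-\lambda I$ is singular for some $\lambda$. It is therefore $1$.

Fix an even $v$ with $2\le v\le n-3$. Take $E=I$, and let every nonzero entry of $A$ be $1$, except that $A_{v+1,v+1}=2$. Rows $1,\dots,v-2$ of $A$ vanish on the columns from $v$ onward. On columns $v,\dots,v+3$, the rows $v-1,\dots,v+2$ are
$$(1,1,0,0),\qquad(1,1,0,0),\qquad(1,2,1,1),\qquad(0,1,1,1),$$
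and they vanish on all later columns. These four vectors have rank two.

Suppose that all sensors in the window $[v,\,v+2+2\rho]$ fail. A link joins nodes whose indices differ by at most $2\rho$. Hence the first $v+2$ rows of every admissible $\Delta$ vanish on the columns from $v$ onward. The first $v+2$ rows of $A+\Delta$ then have rank at most $(v-1)+2<v+2$, so $0$ is a fixed mode.

Each such window therefore holds at least $k+1$ sensors. The windows with $v=2+(2\rho+4)t$ and $0\le t<\lfloor(n-1)/(2\rho+4)\rfloor$ are disjoint and satisfy $v\le n-3$. The bound follows. ∎
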